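# A QUADRATIC QUANTUM SPEEDUP FOR REVERSIBLE MARKOV CHAIN AVERAGES FROM A COHERENT START

Claude

*Autonomous unpublished manuscript*

The accuracy of a Markov chain Monte Carlo average is governed by the asymptotic variance of the integrand, while existing quantum algorithms for the same problem are governed by the spectral gap. This paper shows that, given two coherent samples from the invariant distribution and an upper bound $v$ on the asymptotic variance, $O(1+\sqrt v/\varepsilon)$ quantum walk steps estimate the mean to within $\varepsilon$. This holds for every reversible kernel and square integrable integrand, with no spectral gap. More generally, $O(\sqrt N)$ steps match, up to a constant factor, any known bound on the standard error of $N$ classical steps. For finite irreducible chains the locally optimal quantum cost is determined, up to absolute constants, by a quantity that respects Peskun's ordering. The coherent start cannot be dropped. In an oracle model with a fixed number of ordinary samples in its place, there are chains with relaxation time at most $\tau$ and $\tau^{O(1)}$ states for which every quantum algorithm needs order $\tau/\log\tau$ queries.

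*AMS subject classifications.* 60J05, 65C05, 68Q12.
*Key words and phrases.* Markov chain Monte Carlo, asymptotic variance, quantum walk, Peskun's theorem.

**1. Introduction.** Markov chain Monte Carlo estimates the mean $\pi(f)$ of a function $f$ on a measurable space $(E,\mathscr E)$ by averaging $f$ along a chain with invariant distribution $\pi$. Suppose the transition kernel $P$ is reversible and $f\in L^2(\pi)$. Then for the stationary chain the limit

$$v(f,P)=\lim_{N\to\infty}\frac1N\operatorname{Var}\Big(\sum_{i=1}^Nf(X_i)\Big)$$

exists, and if it is finite an error of $\varepsilon$ takes about $v(f,P)/\varepsilon^2$ steps [Kipnis and Varadhan (1986)]. Peskun (1973) and Tierney (1998) compare samplers by this quantity. It is at most $2\sigma^2/\gamma$, where $\sigma^2$ is the variance of $f$ and $\gamma$ is the spectral gap of $P$. It can be much smaller, and it can be finite when $\gamma=0$, as happens for random walk Metropolis chains with heavy-tailed targets [Jarner and Roberts (2007)].

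For independent sampling a quantum computer reduces the cost from $\sigma^2/\varepsilon^2$ to $\sigma/\varepsilon$ [Montanaro (2015), Kothari and O'Donnell (2023)]. The known extension to Markov chains uses the walk of Szegedy (2004) to reflect repeatedly about the stationary state [Wocjan and Abeyesinghe (2008), Montanaro (2015); see Cornelissen, Apers and Gribling (2026) for a recent form of the reflection]. Apart from logarithms it takes $\sigma/(\varepsilon\sqrt\gamma)$ steps. This is the square root of the cost of a chain thinned to independence, and it may exceed the cost of the ordinary classical average. For search problems the gap has been replaced by the hitting time [Szegedy (2004), Ambainis, Gilyén, Jeffery and Kokainis (2020)]. I know of no corresponding result for averages.

This paper has three aims. The first is to obtain the square root of the actual classical cost, for every reversible kernel, given a coherent start and a bound on the classical error (Theorem 3 and Corollary 4). The second is to determine, up to constants, the best possible quantum cost near a given finite chain, and to prove Peskun's theorem for it (Theorem 5). The third is to show that, in an oracle model, a start from ordinary samples permits no general speedup beyond a logarithm (Theorem 6). In that model this also answers negatively a question of Richter (2007) on quantum mixing.

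**2. Quantum walks.** A *realization* of $P$ consists of a probability space $(\Omega,\mu)$, a $\mu$-preserving involution $T$ and a measurable map $X\colon\Omega\to E$ such that, with $Y=X\circ T$, the pair $(X,Y)$ has distribution $\pi(dx)P(x,dy)$. On the complex space $L^2(\mu)$ define

$$S\psi=\psi\circ T,\qquad \Pi\psi=\mathbb E[\psi\mid X],\qquad R=2\Pi-I,\qquad \psi_\pm=\tfrac12(\psi\pm S\psi).$$

Both $S$ and $R$ are unitary involutions. A function is *symmetric* if $S\psi=\psi$. A function $w$ on $E$ is identified with $w(X)$, so that $f_+=(f(X)+f(Y))/2$. Three realizations will be relevant.

1. *Pairs* [Szegedy (2004)]. Let $\Omega=E\times E$, $\mu(dx,dy)=\pi(dx)P(x,dy)$ and $T(x,y)=(y,x)$. This is available for every reversible kernel.

2. *Metropolis–Hastings kernels* [cf. Lemieux, Heim, Poulin, Svore and Troyer (2020)]. For a proposal kernel $Q$ and acceptance probability $\alpha$, let $\omega=(x,y,i)$ record the state, the candidate and the acceptance indicator. Let $T$ exchange $x$ and $y$ when $i=1$ and do nothing otherwise. Then $T$ preserves $\mu$ exactly when $\pi(dx)Q(x,dy)\alpha(x,y)$ is symmetric, the condition characterized in Theorem 2 of Tierney (1998).

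3. *Mixtures of deterministic moves.* Let $\sigma_1,\dots,\sigma_D$ be $\pi$-preserving involutions of $E$, one of which is chosen uniformly at each transition. Take $\omega=(x,j)$ and $T(x,j)=(\sigma_jx,j)$.

A *coherent sample* is a quantum register in the state $1\in L^2(\mu)$. For finite $\Omega$ this is the vector $\sum_\omega\mu(\omega)^{1/2}|\omega\rangle$, and measuring it gives a draw from $\mu$. A *step* is one application, possibly controlled by auxiliary qubits, of $R$, of $S$, or of multiplication by a function of $f_+$ of modulus one. In the examples a step amounts to running the classical transition and the evaluation of $f$ coherently, forward or backward, a bounded number of times. For infinite $\Omega$ the model is an idealization, but no bound in Section 3 depends on the size of $\Omega$.

Two standard facts will be used. Measurements can be deferred to the end of a computation, and the probabilities of a measurement event in two states differ by at most the distance between the states. Distances are bounded by the hybrid inequality of Bennett, Bernstein, Brassard and Vazirani (1997): for unitary $V_j$ and $V_j'$,

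$$\|V_n\cdots V_1\psi-V_n'\cdots V_1'\psi'\|\le\|\psi-\psi'\|+\sum_{j=1}^n\|(V_j-V_j')V_{j-1}'\cdots V_1'\psi'\|.\tag{1}$$

Let $\chi(z)=(1+iz)/(1-iz)=e^{2i\arctan z}$. For a real symmetric function $A$ define the unitary operator

$$U_A\psi=R\big(\chi(A)\psi_+-\psi_-\big).\tag{2}$$

If $A$ is a function of $f_+$, then $U_A$ takes a bounded number of steps. A controlled $S$ between two Hadamard gates maps $|0\rangle\psi$ to $|0\rangle\psi_++|1\rangle\psi_-$. The two branches are multiplied by $\chi(A)$ and $-1$, the first operation is undone, and $R$ is applied.

The reason for (2) is as follows. Suppose $(I-P)g=f-\pi(f)$ with $g\in L^2(\pi)$, and let $m=g(Y)-Pg(X)$. Then $\Pi m=0$, $m_+=f_+-\pi(f)$ and $\|m\|^2=v(f,P)$. It follows that $1-i\theta m$ is fixed exactly by $U_A$ for $A=\theta(f_+-\pi(f))$. So a coherent sample stays close to a fixed vector for $\theta$ up to order $v(f,P)^{-1/2}$, whatever the gap. For this it is essential that the phase act on the symmetric part alone. The phase $\chi$ is the one used by Kothari and O'Donnell (2023) for independent sampling, and the use of flows to build fixed vectors of a walk goes back to Belovs (2013).

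**3. A quadratic speedup.** In general the Poisson equation has no solution, and a Feynman–Kac equation will take its place. Let $s=s(X,Y)$ be real and symmetric, and put $\kappa=e^{is}1_{\{|s|\le1\}}$. Let $\zeta$ be geometric on $\{0,1,\dots\}$ with mean $K\ge1$, independent of the chain, and define

$$w(x)=\mathbb E_x\prod_{j=1}^{\zeta}\kappa(X_{j-1},X_j).\tag{3}$$

LEMMA 1. *Suppose $\operatorname{Re}\pi(w)\ge1-\eta^2$ with $\eta>0$. Then there are $m,u,b\in L^2(\mu)$ such that $\Pi m=0$, $sw_+=m_++u+sb$ and*

$$\|w-1\|\le2\eta,\qquad\|w_-\|\le\|m\|\le\frac{2\eta}{\sqrt K},\qquad\|u\|\le\frac{2\eta}K,\qquad\|b\|\le\frac{8\eta}{\sqrt K}.$$

PROOF. Let $\rho=\operatorname{Re}\pi(w)$. Since $|w|\le1$, we have $\|w-1\|^2\le2-2\rho\le2\eta^2$. Conditioning on the first transition gives $\Pi(\kappa Sw)=w+(w-1)/K$. Define $m$ by $im=\kappa Sw-\Pi(\kappa Sw)$. Then $\Pi m=0$ and

$$\|m\|^2\le\|w\|^2-\Big\|w+\frac{w-1}K\Big\|^2\le\frac2K(\rho-\|w\|^2)\le\frac2K(\rho-\rho^2)\le\frac{2\eta^2}K.$$

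Since $\kappa$ is symmetric,

$$im_+=(\kappa-1)w_+-\frac{w_+-1}K,\qquad im_-=-\Big(\kappa+1+\frac1K\Big)w_-.$$

The second identity and $\operatorname{Re}\kappa\ge0$ give $|w_-|\le|m_-|$. Define

$$iu=\frac{w_+-1}K,\qquad b=\Big(1-\frac{\kappa-1}{is}\Big)w_+,$$

with $b=0$ where $s=0$. Then $i(m_++u)=(\kappa-1)w_+$, which gives $sw_+=m_++u+sb$. The factor multiplying $w_+$ in $b$ has modulus at most $|s|/2\le|\kappa-1|$ when $|s|\le1$, and at most $2=2|\kappa-1|$ otherwise. Hence $|b|\le2|m_++u|$, and the remaining bounds follow. □

The next lemma shows that a constant added to $A$ appears as a phase and leaves the state almost unchanged.

LEMMA 2. *Under the hypothesis of Lemma 1, let $n\ge1$ be an integer, and let $A=\theta s+\varphi$ with constants $\theta>0$ and $|\varphi|\le1/n$. Then*

$$\|U_A^nw-\chi(\varphi)^nw\|\le36\eta\Big(\frac n{\sqrt K}+\frac\theta{\sqrt K}+\frac{n\theta}K\Big).$$

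PROOF. Let $\psi=w-i\theta m$, so that $R\psi=w+i\theta m$. Then

$$R(U_A\psi-\chi(\varphi)\psi)=\chi(A)\psi_+-\psi_--\chi(\varphi)(w+i\theta m).$$

The antisymmetric part of the right-hand side is

$$-(1+\chi(\varphi))w_-+i\theta(1-\chi(\varphi))m_-,$$

which has norm at most $2\|m\|+2\theta|\varphi|\|m\|$. The symmetric part is

$$(\chi(A)-\chi(\varphi))w_+-i\theta(\chi(A)+\chi(\varphi))m_+=\frac{2i\theta\,(sw_+-m_+-A\varphi m_+)}{(1-iA)(1-i\varphi)}.$$

The denominator has modulus at least $\max\{1,|A|\}$, and $|\theta s|\le|A|+1$. Since $sw_+-m_+=u+sb$, the symmetric part has norm at most $2\theta\|u\|+4\|b\|+2\theta|\varphi|\|m\|$. Therefore

$$\|U_A^n\psi-\chi(\varphi)^n\psi\|\le n\|U_A\psi-\chi(\varphi)\psi\|\le\frac{36\eta n}{\sqrt K}+\frac{4\eta n\theta}K+\frac{8\eta\theta}{\sqrt K}.$$

Replacing $\psi$ by $w$ adds at most $2\theta\|m\|\le4\eta\theta/\sqrt K$. □

The main result needs no irreducibility and no moments. For the stationary chain and a number $a$, let

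$$Z_k=\sum_{j=1}^k\Big(\frac{f(X_{j-1})+f(X_j)}2-a\Big).$$

This is the average of two ordinary partial sums of $f-a$.

THEOREM 3. *There are absolute constants $\delta>0$ and $C<\infty$ and a quantum algorithm with the following property. Its inputs are an integer $N\ge1$, a number $\varepsilon>0$ and two coherent samples, and it takes at most $C\sqrt N$ steps. For any realization of a reversible kernel, any measurable real $f$ and any number $a$ such that*

$$\Pr\Big(\max_{k\le N}|Z_k|>\varepsilon N\Big)\le\delta,\tag{4}$$

*its output is within $C\varepsilon$ of $a$ with probability at least $0.9$.*

PROOF. The constant $\delta\le1/100$ is chosen below. Measure the first coherent sample and evaluate $f_+$. By (4) the result is within $\varepsilon N$ of $a$ with probability at least $1-\delta$. Put $K=\delta N$. If $K<1$, return this value, whose error is then at most $\varepsilon/\delta$.

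Otherwise let $J=\lceil\log_2K\rceil$, call the measured value $a_J$, and set

$$\varepsilon_k=2^k\varepsilon/\delta^2,\qquad n_k=\lceil2^{-k/2}\sqrt K\,\rceil,\qquad0\le k\le J.$$

Then $\varepsilon_J\ge\varepsilon N$ and $n_k\le2\cdot2^{-k/2}\sqrt K$. Call $a_k$ *good* if $|a_k-a|\le\varepsilon_k$, and condition on a good value of $a_J$.

Rounds $k=J,\dots,1$ all act on the second coherent sample. In round $k$ let

$$A_k=\frac{f_+-a_k}{2n_k\varepsilon_k},\qquad G_k(z)=\sin\Big(2n_k\arctan\frac z{2n_k}\Big).$$

Perform the following test $250k$ times. Prepare a qubit in the state $(|0\rangle+|1\rangle)/\sqrt2$, apply $U_{A_k}^{n_k}$ controlled by it, and measure it in the basis $(|0\rangle\pm i|1\rangle)/\sqrt2$, recording $\pm1$. Choose $\hat z\in[-1,1]$ so that $G_k(\hat z)$ is closest to the average of the records, and set $a_{k-1}=a_k+\varepsilon_k\hat z$. The output is $a_0$. The number of steps is of order $\sum_kkn_k=O(\sqrt N)$.

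It is enough to show that all the $a_k$ are good with high probability. For this purpose the algorithm may be regarded as stopping at the first bad value.

Let $z=(a-a_k)/\varepsilon_k$ and $\varphi=z/(2n_k)$. Consider an ideal version in which $U_{A_k}^{n_k}$ is replaced by the scalar $\chi(\varphi)^{n_k}$. Its records in round $k$ are conditionally independent with mean $G_k(z)$. On $[-1,1]$ we have $G_k'\ge\frac45\cos1>0.4$. So if $a_k$ is good and the average is within $0.2$ of its mean, then $|\hat z-z|\le1/2$ and $a_{k-1}$ is good. By Hoeffding's inequality the ideal version fails with probability at most $\sum_k2e^{-5k}<0.02$.

To compare the two versions, take $s=\delta(f_+-a)/(\varepsilon N)$ in (3). With probability at least $1-2\delta$, both $\zeta\le N$ and $\max_{k\le N}|Z_k|\le\varepsilon N$. On this event every factor in (3) has $|s|\le2\delta$, and the product has real part at least $\cos\delta$. Thus $\operatorname{Re}\pi(w)\ge1-5\delta$, and the lemmas apply with $\eta=\sqrt{5\delta}$.

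Now $A_k=\theta s+\varphi$ with $\theta=2^{-k}K/(2n_k)$. When $a_k$ is good, Lemma 2 gives

$$\|U_{A_k}^{n_k}w-\chi(\varphi)^{n_k}w\|\le108\,\eta\,2^{-k/2}.$$

Defer the measurements and apply (1), starting the actual version from $1$ and the ideal version from $w$. The ideal state is always the tensor product of $w$ with a unit vector of records, and each controlled operation is block diagonal in the earlier records. So each test in round $k$ contributes at most $108\eta2^{-k/2}$. Replacing $w$ by $1$ again in the final ideal state shows that the two final unit vectors are at distance at most

$$4\eta+\sum_{k\ge1}250k\cdot108\,\eta\,2^{-k/2}.$$

Choose $\delta$ so that this is at most $0.05$. The total failure probability is then at most $\delta+0.02+0.05<0.1$, and on success the error is at most $\varepsilon/\delta^2$. □

For square integrable functions, condition (4) follows from a variance bound.

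COROLLARY 4. *Let $P$ be reversible, let $f\in L^2(\pi)$, and suppose two coherent samples are given. There is an absolute constant $C$ for which the following accuracies are attained with probability at least $0.9$.*

(i) *Given $N$ and a bound $\Delta>0$ on the standard deviation of $N^{-1}\sum_{j=1}^Nf(X_j)$, the mean $\pi(f)$ can be estimated to within $C\Delta$ in $C\sqrt N$ steps.*

(ii) *Given $\varepsilon>0$ and a bound $v\ge v(f,P)$, the mean $\pi(f)$ can be estimated to within $\varepsilon$ in $C(1+\sqrt v/\varepsilon)$ steps.*

PROOF. The argument uses the forward and backward martingales of Lyons and Zheng (1988). Let $a=\pi(f)$, let $\nu$ be the spectral measure of $f-a$ for $P$, and put

$$v_N=\int\frac{1+\lambda}{1-\lambda+1/N}\,\nu(d\lambda)\le v(f,P).$$

Let $g=((1+1/N)I-P)^{-1}(f-a)$ and $m(x,y)=g(y)-Pg(x)$. Then

$$f_+-a=\tfrac12(m+Sm)+g_+/N.$$

The spectral theorem gives $\|m\|^2\le v_N$ and $\|g_+\|^2\le Nv_N/2$. The terms $m(X_{j-1},X_j)$ are martingale differences, and so are the terms $m(X_j,X_{j-1})$ when read in reverse order. By Doob's inequality,

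$$\Big\|\max_{k\le N}|Z_k|\Big\|_2\le\tfrac12(2+3)\sqrt N\|m\|+\|g_+\|\le4\sqrt{Nv_N}.$$

So (4) holds whenever $\varepsilon^2\ge16v_N/(\delta N)$. Part (ii) follows by choosing $N$.

For (i) it suffices to show that $v_N\le4N\Delta^2$. The variance of the sum of $N$ terms is $\int\phi_N\,d\nu$, where

$$\phi_N(\lambda)=N+2\sum_{k=1}^{N-1}(N-k)\lambda^k=N\frac{1+\lambda}{1-\lambda}-\frac{2\lambda(1-\lambda^N)}{(1-\lambda)^2}.$$

For $\lambda\le0$ the second form is at least $N(1+\lambda)/(1-\lambda)$. For $\lambda\ge0$ and $l=\lfloor N/2\rfloor+1$, the first form is at least $N\sum_{k=0}^{l-1}\lambda^k$, and

$$(1-\lambda+1/N)\sum_{k=0}^{l-1}\lambda^k\ge1-\lambda^l+\frac lN\lambda^l\ge\frac12.$$

In both cases $4\phi_N(\lambda)\ge N(1+\lambda)/(1-\lambda+1/N)$, as required. □

Part (i) applies even when $v(f,P)$ is infinite. Part (ii) contains the bound $\sigma/(\varepsilon\sqrt\gamma)$ as a special case.

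Write $P_1\succeq P_2$ if $P_1$ dominates $P_2$ off the diagonal. For reversible kernels with the same invariant distribution, Theorem 4 of Tierney (1998) shows that this implies $v(f,P_1)\le v(f,P_2)$. The guarantee in (ii) is therefore ordered in the same way, and for a given proposal it is best for the standard Metropolis–Hastings acceptance probability. The trade-off against the cost of a step does change. A kernel that costs $c$ times as much per step, such as one based on a mixture proposal, must reduce the variance by a factor $c$ to pay for itself classically. It must reduce it by $c^2$ to improve the bound in (ii).

**4. Optimality and ordering.** An ordering of upper bounds need not reflect the best possible performance. This section determines that performance for a finite state space.

Let $P$ be irreducible and reversible, use the realization by pairs, and put $f_0=f-\pi(f)$. For a real function $m$ on $E\times E$ let $\|m\|_x^2=\sum_yP(x,y)m(x,y)^2$. Call $m$ *admissible* if

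$$\sum_yP(x,y)m(x,y)=0,\qquad m(x,y)+m(y,x)=f_0(x)+f_0(y)$$

for all $x$ and $y$. Off the support of $\mu$ one can always take $m(x,y)=f_0(x)$. One admissible function is $m_0(x,y)=g(y)-Pg(x)$, where $(I-P)g=f_0$. Define

$$q(f,P)=\min\Big\{\sum_x\pi(x)\|m\|_x\colon\ m\text{ admissible}\Big\}.$$

The value of this sum at $m_0$ appears in the analysis of classical splitting methods by Webber, Aristoff and Simpson (2020).

An oracle for a kernel $P'$ is any unitary $\sum_x|x\rangle\langle x|\otimes O_x$ with $O_x|0\rangle=\sum_yP'(x,y)^{1/2}|y\rangle$. Consider algorithms that know $P$ and $f$, and that receive two coherent samples and an oracle for an unknown irreducible reversible $P'$ with

$$\max_{x,y}|P'(x,y)-P(x,y)|\le\varepsilon^{2/3}.$$

Let $\pi'$ be the invariant distribution of $P'$. Let $n(\varepsilon)$ be the least number of controlled calls to the oracle or its inverse with which $\pi'(f)$ can be estimated to within $\varepsilon$, with probability at least $0.9$, for all such inputs.

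THEOREM 5. *For irreducible reversible kernels on a finite set the following statements hold, with $C$ an absolute constant.*

(i) $\frac12q(f,P)\le\liminf_{\varepsilon\to0}\varepsilon n(\varepsilon)\le\limsup_{\varepsilon\to0}\varepsilon n(\varepsilon)\le Cq(f,P)$.

(ii) $q(f,P)^2\le v(f,P)\le q(f,P)\max_x\|m_0\|_x$.

(iii) *If $P_1$ and $P_2$ have the same invariant distribution and $P_1\succeq P_2$, then $q(f,P_1)\le q(f,P_2)$.*

PROOF. Write $q=q(f,P)$. Give the real space $\ker\Pi$ the norm $\sum_x\pi(x)\|m\|_x$. Its dual, under the inner product of $L^2(\mu)$, is the same space with norm $\max_x\|m\|_x$. The admissible functions form the translate by $m_0$ of the antisymmetric members of $\ker\Pi$. The annihilator of that subspace consists of the functions $h-\Pi h$ with $h$ symmetric. Since $\langle h-\Pi h,m_0\rangle=\mu(hf_0)$, duality gives

$$q=\max\{\mu(hf_0)\colon\ h\text{ symmetric},\ \max_x\|h-\Pi h\|_x\le1\}.\tag{5}$$

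The function $h=g(X)+g(Y)$ has $h-\Pi h=m_0$ and $\mu(hf_0)=\|m_0\|^2=v(f,P)$. This proves the second inequality in (ii). The first is the Cauchy–Schwarz inequality applied to $m_0$.

For the lower bound in (i), suppose $q>0$ and let $h$ attain (5). Subtracting a constant, assume $\mu(h)=0$. For $t=3\varepsilon/q$ small, the symmetric probability $(1+th)\mu$ defines a reversible kernel $P'$ with

$$\pi'(f)-\pi(f)=3\varepsilon,\qquad P'(x,y)=P(x,y)\{1+t(h-\Pi h)(x,y)+O(t^2)\}.$$

The unit vectors $P(x,\cdot)^{1/2}$ and $P'(x,\cdot)^{1/2}$ are at distance at most $t/2+O(t^2)$. Composing each $O_x$ for $P$ with a plane rotation gives an oracle for $P'$ within this distance in operator norm. The coherent samples differ by $O(t)$. A correct algorithm distinguishes $P$ from $P'$ by an event whose probabilities differ by at least $0.8$, so (1) gives

$$n(\varepsilon)\big(t/2+O(t^2)\big)+O(t)\ge0.8.$$

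The lower bound follows.

For the upper bound, let $m$ attain $q$. By the reversibility of $P'$,

$$\pi'(f)-\pi(f)=\sum_{x,y}\pi'(x)P'(x,y)m(x,y)=\sum_{x,y}\pi(x)P'(x,y)m(x,y)+O(\varepsilon^{4/3}),$$

since both $\pi'-\pi$ and $\sum_yP'(x,y)m(x,y)$ are $O(\varepsilon^{2/3})$. Fix $\xi>0$ and let $r(x)=\pi(x)(\|m\|_x+\xi)/(q+\xi)$. The last sum is the mean of $\pi(x)m(x,y)/r(x)$ under the distribution $r(x)P'(x,y)$. For small $\varepsilon$ the second moment is at most $(q+\xi)^2$. Apply Corollary 4(ii) to independent sampling from this distribution, for which a coherent sample or a step takes a bounded number of calls. Letting $\xi\to0$ completes the proof of (i).

For (iii), let $m_2$ be admissible for $P_2$, so that $m_2(x,x)=f_0(x)$. Put $\rho(x,y)=P_2(x,y)/P_1(x,y)$ when $x\ne y$ and $P_1(x,y)>0$, and put $\rho=0$ otherwise. Then $\rho$ is symmetric with values in $[0,1]$. Define

$$m_1(x,y)=\rho(x,y)m_2(x,y)+(1-\rho(x,y))f_0(x).$$

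This has the required symmetric part, and for every convex $\Phi$,

$$\sum_yP_1(x,y)\Phi(m_1(x,y))\le\sum_yP_2(x,y)\Phi(m_2(x,y)).$$

Taking $\Phi(z)=\pm z$ shows that $m_1$ is admissible for $P_1$, and taking $\Phi(z)=z^2$ gives (iii). □

Thus the rate in Corollary 4(ii) is optimal at every chain whose conditional variances $\|m_0\|_x^2$ are bounded by a fixed multiple of their mean $v(f,P)$. For the symmetric two-state chain with $f=\pm1$ and switching probability $p$ they are constant, and $q^2=v(f,P)=(1-p)/p$. So the general bound cannot be improved by more than a constant factor at any positive value of $v$.

**5. Starting from ordinary samples.** A classical average needs only an ordinary draw from $\pi$ to start. This section shows that such draws do not suffice for Corollary 4.

Consider the third realization of Section 2, with $E$ finite and $\pi$ uniform. The involutions $\sigma_j$ define a graph whose edges have $D$ colors. The states carry distinct labels from $\{1,\dots,M\}$. A query $(z,j)$, which may be made in superposition, returns $f(x)$ and the label of $\sigma_jx$ if $z$ is the label of a state $x$. It returns a null symbol otherwise. A step takes a bounded number of queries.

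THEOREM 6. *Fix $k\ge1$ and let $\beta=1/(100k)$. For every sufficiently large integer $L$ there is a family of labeled graphs, with functions $f$ taking values in $\{0,1\}$, that has the following properties.*

(i) *Each graph has $2L^{18}$ states, $D=O(\log L)$, labels of $O(L^5)$ bits and spectral gap at least $4/L^2$.*

(ii) *Suppose a quantum algorithm is given the labels of $k$ independent draws from $\pi$ and, for every member of the family, estimates $\pi(f)$ to within $\beta/3$ with probability at least $0.9$. Then in the worst case it makes more than $\beta^2L^2/(12\log L)$ queries.*

PROOF. Layered graphs with hidden labels were used by Childs et al. (2003) and by Gilyén, Hastings and Vazirani (2021) to defeat classical algorithms. The interpolation in the size of the graph below follows an idea of Aaronson and Shi (2004); see also Ambainis, Childs and Liu (2011) and Zhandry (2012).

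*The graphs.* Let $E=\mathbb Z_L\times\{1,\dots,2N\}$ and call the first coordinate the layer. Independently for each color $j$, split every layer uniformly into an upper and a lower half. Match the upper half of each layer $t$ to the lower half of layer $t+1$ by a uniform bijection. This defines $\sigma_j$. Assign labels by a uniform injection. Let $f^0=0$, and let $f^1$ be the indicator of a fixed arc $\Lambda$ of $\lceil\beta L\rceil$ layers. Set

$$n=\Big\lfloor\frac{\beta^2L^2}{12\log L}\Big\rfloor,\qquad r=20n^2,\qquad N_0=L^{17},\qquad N_1=2^{L^3},\qquad N_2=4r\,2^{L^5},$$

and take $M=2LN_2$ and $D=\lceil64\log(2LN_0)\rceil$. The family consists of the graphs with $N=N_0$ and gap at least $4/L^2$, with all labelings and both functions. Other values of $N$ will be used in the analysis, with the same $D$ and $M$.

Regard $\sigma_j$ as an operator and let $B=I-\mathbb E\sigma_j$. If $\bar\psi$ is the layer average of $\psi$ and $\mathcal D$ is the Dirichlet form of simple random walk on $\mathbb Z_L$, then

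$$\langle\psi,B\psi\rangle=\mathcal D(\bar\psi)+\|\psi-\bar\psi\|^2,\qquad\langle\psi,(I-\sigma_j)\psi\rangle\le2\mathcal D(\bar\psi)+4\|\psi-\bar\psi\|^2.$$

So on functions of mean zero $B\ge8/L^2$, and the independent positive semidefinite matrices $B^{-1/2}(I-\sigma_j)B^{-1/2}$ have mean $I$ and norm at most $4$. For such matrices the Chernoff bound of Tropp (2012) states that the least eigenvalue of their average is below $1/2$ with probability at most $|E|e^{-D/32}$. Hence for $N=N_0$ the random graph belongs to the family with probability $1-o(1)$.

*Reduction to a test.* Suppose an algorithm as in (ii) makes at most $n$ queries, and let it accept when its output exceeds $\beta/2$. Averaged over the random graph, its acceptance probabilities for $f^0$ and $f^1$ differ by at least $0.8-o(1)$.

Call the $k$ starting states the roots. With probability at least $0.96-o(1)$ they are distinct and their layers $t_1,\dots,t_k$ are more than $\beta L$ from $\Lambda$. Fix such layers and the labels of the roots. By symmetry the roots can be taken to be the states $(t_i,i)$. Let $p_b(N)$ be the acceptance probability for $f^b$, averaged over the graph and the other labels. A contradiction follows if $|p_1(N_0)-p_0(N_0)|=o(1)$, uniformly in the fixed data.

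*Very large layers.* First let $N=N_1$. Let $E_l$ be the set of states within distance $l$ of a root. Consider a truncated run in which query $l+1$ is answered correctly at labels of $E_l$ and by the null symbol elsewhere. The state of this run before query $l+1$ is determined by the graph and the labels of $E_l$. Given these, a fixed $z$ labels a state outside $E_l$ with probability at most $N_1/(N_2-N_1)$. By (1), the true and truncated final states are at expected distance at most

$$2n\big(N_1/(N_2-N_1)\big)^{1/2}=o(1).$$

The truncated run depends only on the edges leaving $E_{n-1}$ and on the layers and labels of their endpoints. There are at most $H=kD^{n+1}=e^{O(L^2)}$ such edges. Expose them one at a time. Each goes up with conditional probability $1/2+O(H/N_1)$ and meets an earlier state with probability $O(H/N_1)$. Since $H^2/N_1\to0$, this part of the graph can be coupled, with probability $1-o(1)$, to $k$ disjoint colored trees along whose edges the layer changes by independent fair signs.

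On the trees, the truncated run for $f^0$ is independent of the signs. The answers for $f^1$ differ only at states with layer in $\Lambda$. By Hoeffding's inequality, a given state of depth at most $n$ has this property with probability at most $2\exp(-\beta^2L^2/2n)\le2L^{-6}$. By (1), the two truncated runs end at expected distance at most $2\sqrt2\,nL^{-3}$. Thus

$$|p_1(N_1)-p_0(N_1)|=o(1).\tag{6}$$

*Interpolation.* Fix $b$. The acceptance probability is a polynomial of degree at most $2n$ in the indicators that a given query has a given answer [Beals, Buhrman, Cleve, Mosca and de Wolf (2001)]. The indicator of a null answer is one minus the sum of the others and can be eliminated. A consistent monomial then prescribes some values of $f^b$ and at most $2n$ colored edges, involving the roots and $\ell\le4n$ other labels.

The expectation of this monomial is a sum over the compatible assignments of layers to those labels, a set that does not depend on $N$. With $(x)_a$ denoting a falling factorial, each term is

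$$\frac{\prod_t(2N-k_t)_{\ell_t}}{(M-k)_\ell}\ \prod_{j,t}\frac{(N)_{a_{j,t}}}{(2N)_{a_{j,t}+a_{j,t-1}}}.$$

Here $k_t$ and $\ell_t$ count the roots and the other labels in layer $t$, and $a_{j,t}$ counts the prescribed edges of color $j$ between layers $t$ and $t+1$. The formula holds for $4n+k\le N\le N_2$. Its denominator has at most $4n$ factors that depend on $N$, each of the form $2N-i$ with $0\le i<4n$. Consequently

$$F(N)=p_b(N)\prod_{i=1}^{4n}\Big(1-\frac i{2N}\Big)^{4n}=\sum_{d=-r}^rc_dN^d$$

for some coefficients $c_d$. At the integers in this range, $0\le F(N)\le1$ and $|F(N)-p_b(N)|\le32n^3/N$.

The polynomial $u^rF(N_2u)$ has degree at most $2r$ and is bounded by one at the points $u=1/2+i/(4r)$, $0\le i\le2r$. Lagrange interpolation gives $|c_d|N_2^d\le(2r+1)(8r)^{2r}$. By the choice of $N_2$, the positive powers therefore contribute $o(1)$ to $F(N)$, uniformly for $N\le N_1$.

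So the polynomial $G(u)=\sum_{d=0}^rc_{-d}u^d$ satisfies $|G(1/N)|\le2$ for the integers $N$ between $N_*=4r^2$ and $N_1$. Every point of $[0,1/N_*]$ is within $N_*^{-2}$ of one of these reciprocals. On this interval Markov's inequality for polynomials gives $\|G'\|_\infty\le2r^2N_*\|G\|_\infty$. Hence $\|G\|_\infty\le2+\frac12\|G\|_\infty$, and so $\|G'\|_\infty\le32r^4$. It follows that

$$|p_b(N_0)-p_b(N_1)|\le32r^4/N_0+o(1)=o(1).$$

Together with (6), this gives the required contradiction. □

On this family $v(f,P)\le L^2/8$. For fixed $k$, the classical average therefore needs $O(L^2)$ queries, a quantum algorithm with ordinary samples needs order $L^2/\log L$, and a quantum algorithm with two coherent samples needs only $O(L)$.

Richter (2007) asked whether quantum walks can in general sample from $\pi$ in $O(\gamma^{-1/2}\log(1/\min_x\pi(x)))$ steps, which here is $O(L\log L)$. A sampler that works from a given state with a sufficiently small constant total variation error could be repeated a bounded number of times to estimate $\pi(f)$. So Theorem 6 rules out such a sampler in this oracle model. The model matters, since the labels come from a set much larger than $E$ and the algorithm cannot guess states.

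The cost of preparing a coherent sample is not included in Section 3, just as burn-in is not included in $v(f,P)/\varepsilon^2$. General methods of preparation, such as that of Wocjan and Abeyesinghe (2008), do depend on spectral gaps. Corollary 4 shows that this cost need only be paid twice, whatever the accuracy required.
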